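# Norm Schedules in Deep Networks: A ReLU Classifier That Oscillates Forever

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ReLU network is a scale $\rho$ times a network with normalized weights. Once the exponential loss is small, gradient flow raises $\rho$ by itself and the normalized weights converge. We ask whether they still converge when $\rho$ is raised by hand. They need not. We give a fully connected network with six hidden units and eleven training points for which the schedule $\rho=\log t$, rounded down to multiples of a constant, makes the weights alternate forever between two different classifiers. This happens on an open set of initial weights, although the margin converges. The same example shows that gradient flow with stepwise decreasing weight decay need not converge in direction. The failure occurs for $\rho\sim c\log t$ with any $c$ below the reciprocal of the limiting margin. We prove that it is impossible above that value, at any depth.

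## 1 Introduction

The theory of implicit bias describes a trained classifier through the limit of its normalized weights. For ReLU networks one writes $f(W;x)=\rho f(V;x)$, where each layer of $V$ has unit norm. Under the exponential loss $\rho$ diverges, while $V$ converges to a stationary point of the margin [3, 4].

Banburski et al. [1] study the flow of $V$ with $\rho$ as a separate parameter. They compare its limit as $\rho\to\infty$, assuming that there is one, with the limit of ordinary training. They also propose algorithms in which the user prescribes $\rho(t)$. This raises a basic question: *if $\rho(t)$ is prescribed, nondecreasing and unbounded, does the normalized network converge?*

Our *main result* is that *it need not, even for a two-layer ReLU network and a logarithmic schedule with equal steps*. In our example the label predicted for a fixed test input changes after every sufficiently late step. We also prove the following.

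- On the same data and from the same initial weights, the unrounded schedule converges.
- For every $\beta\in(0,1)$, gradient flow with weight decay $t^{-\beta}$, rounded to powers of a constant, can oscillate in the same way.
- For every network and schedule, the margin converges to a limit $\gamma$.
- If $\rho\sim c\log t$ with $c\gamma>1$, the weights converge. The counterexample covers every value $c\gamma\in(0,1)$, so this threshold is sharp.

The example has a segment of networks with the same margin. Training points that are not support vectors tilt one hidden unit by an exponentially small amount, in either of two stable ways. The two tilts drive the network toward opposite ends of the segment. After a step in $\rho$, two components of the tilt relax at different rates, which carries the unit from one stable tilt to the other.

## 2 Deep networks: definitions and properties

*Definitions.* Let $f(W;x)=W_K\sigma(W_{K-1}\cdots\sigma(W_1x))$, with $\sigma$ the ReLU. Matrix norms are Frobenius norms, and $V$ is *normalized* if every $\|V_k\|=1$. For data $(x_n,y_n)_{n\le N}$ with $y_n=\pm1$, put
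$$q_n(V)=y_nf(V;x_n),\qquad m(V)=\min_n q_n(V),\qquad L=\sum_n e^{-\rho q_n(V)}.$$
We call $m(V)$ the margin. By homogeneity, $\langle V_k,\partial q_n/\partial V_k\rangle=q_n$.

*Gradient flows.* A *schedule* is a positive, nondecreasing function $\rho(t)\to\infty$. The constrained flow of [1] is
$$\dot V_k=\rho(t)\sum_n e^{-\rho(t)q_n}\Big(\frac{\partial q_n}{\partial V_k}-q_nV_k\Big).\tag{1}$$
The unnormalized flow with weight decay is
$$\dot W=-\frac{\partial}{\partial W}\sum_n e^{-y_nf(W;x_n)}-\lambda(t)W.\tag{2}$$
Solutions are locally absolutely continuous and satisfy the equation almost everywhere, with the gradient of the loss read as a Clarke subgradient. Our statements hold for every solution. We use the chain rule for locally Lipschitz semialgebraic functions [14]: for almost every $t$, $\frac{d}{dt}q_n(V)=\langle g,\dot V\rangle$ for all subgradients $g$ of $q_n$.

*Stationary points.* A normalized $V$ is a *KKT point* if $\sum_n\alpha_n\,\partial q_n/\partial V=m(V)V$ for some subgradients and some probability vector $\alpha$ supported on $\{n:q_n=m\}$.

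*Rounding.* A locally Lipschitz schedule $\rho_*$ has *rate at most $c$* if $t\dot\rho_*\le c$. Examples are $c\log t$ and, for large $t$, $\log\log t$. Its rounding with step $h$ is
$$\rho_h=h\lfloor\rho_*/h\rfloor.$$
Let $t_i$ be the first time at which $\rho_*=ih$. We call $[t_i,t_{i+1})$ stage $i$. The rate bound gives $t_{i+1}\ge e^{h/c}t_i$.

## 3 Related work

Soudry et al. [2] proved convergence in direction for linear classifiers. For homogeneous networks, Lyu and Li [3] proved that a smoothed margin increases and that limit points are KKT points. Their loss asymptotics give $\rho\sim\gamma^{-1}\log t$, so ordinary training sits exactly at our threshold. They also gave a nonconvergent example, built from a special oscillating function rather than a ReLU network.

Ji and Telgarsky [4] excluded such examples for all networks definable in an o-minimal structure, including ReLU networks. Theirs is the closest positive result, and Proposition 2 adapts their use of the Łojasiewicz inequality. Recent work proves directional convergence [5] and non-oscillation [6] for general definable potentials. These theorems concern objectives that do not change with time. Our example shows that one monotone scalar parameter can destroy their conclusions.

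Global minimizers of the constrained or regularized loss maximize the margin in the limit [7, 8, 9]. Those results do not follow a trajectory as the parameter changes. For convex objectives that attain their minimum, vanishing nonintegrable weight decay does give convergence [10]. Gronich and Vardi [11] show that the margin bias of Adam depends on the learning rate schedule.

Two ingredients of our example are known: optimal two-layer networks can differ by moving mass among fixed directions [12], and each unit's input and output weights obey a balance law [16]. The idea of obtaining sustained motion by repeatedly changing a potential comes from ratchets in physics [13]. There the forcing is typically periodic or random, whereas here it is monotone.

## 4 Main results

We consider three problems:

1. the flow (1) with an arbitrary schedule;
2. the flow (1) with a slow schedule, rounded or not;
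3. the flow (2) with stepwise weight decay.

Sections 4.1 and 4.2 treat the first, for any depth. Sections 4.3–4.6 treat the other two with a single example. Section 4.7 collects the conclusions.

### 4.1 The margin converges for every schedule

Put $\alpha_n=e^{-\rho q_n}/L$ and $\bar q=\sum_n\alpha_nq_n$. Let $F=-\rho^{-1}\log L$ be the smoothed margin of [3]. Both $m-F$ and $\bar q-F$ lie in $[0,\rho^{-1}\log N]$.

**Lemma 1.** *Along (1), $F$ is nondecreasing and $\dot F\ge\|\dot V\|^2/(\rho L)$ almost everywhere. Hence $F$ and $m$ have a common limit $\gamma$. If $\int\rho L\,dt=\infty$, and in particular if $\int\rho e^{-\gamma\rho}dt=\infty$, some limit point of $V$ is a KKT point.*

*Proof.* We have $\partial F/\partial\rho=(\bar q-F)/\rho\ge0$. So on each compact time interval $F+Ct$ is nondecreasing for some $C$, and the increments of $F$ are at least the integrals of $\dot F$. The chain rule, with $\rho$ frozen, gives the stated bound on $\dot F$. Since $F$ is bounded above, it converges.

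If $\int\rho L\,dt=\infty$, then $\dot V/(\rho L)\to0$ along a sequence of times tending to infinity. Pass to a subsequence on which $V$, $\alpha$ and the subgradients converge. Since $\alpha_n\le e^{-\rho(q_n-m)}$, the limit is a KKT point. Finally, $L\ge e^{-\gamma\rho}$. ∎

For a linear classifier with $\gamma>0$ this settles the question. If $\int\rho L\,dt<\infty$, the path has finite length. Otherwise some limit point is a KKT point, hence the unique margin maximizer, and all limit points have its margin. A counterexample therefore needs at least two layers.

### 4.2 Fast schedules

**Proposition 2.** *If $\int\rho^{\delta}e^{-\gamma\rho}dt<\infty$ for some $\delta>0$, then the path of $V$ has finite length.*

The proof is in Appendix A. With Lemma 1, it gives convergence to a KKT point whenever
$$\gamma\rho(t)=\log t+\kappa\log\log t+O(1),\qquad 1<\kappa\le2.$$

Faster schedules can converge merely because the weights freeze. Suppose $\rho\ge c\log t$ and the flow starts at a large time $t_0$ from a fixed network of margin greater than $1/c$. Then $F\ge\gamma_1$ for a constant $\gamma_1>1/c$, so $\|\dot V\|\le C\rho e^{-\gamma_1\rho}$. The length of the path tends to zero as $t_0\to\infty$, whether or not the initial network is stationary.

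### 4.3 A segment of margin maximizers

Fix $c\in(0,5)$ and $\Delta>0$ with
$$\tfrac15+2\Delta<1/c.\tag{3}$$
We will next choose a large constant $\Lambda$, then a large step $h$, and last a late starting stage.

Let $b_1,\dots,b_5\in\mathbb R^6$ have Gram matrix
$$\begin{pmatrix}1&-1/2&1/3&-1/50&-1/50\\-1/2&1&-1/6&-1/100&-1/100\\1/3&-1/6&1&-1/100&-1/100\\-1/50&-1/100&-1/100&1&-1/100\\-1/50&-1/100&-1/100&-1/100&1\end{pmatrix}.$$
It is positive definite by diagonal dominance. Put $b_6=b_1+b_2$, also a unit vector. Let $e_0$ be a unit vector orthogonal to all the $b_j$.

*Support vectors.* Set $x_1=b_1-b_3$ and $x_n=b_n$ for $2\le n\le5$. Their labels are $+1$, except $y_5=-1$. None of the products $b_j\cdot x_n$ vanishes. The sets $I_j=\{n\le5:b_j\cdot x_n>0\}$ are
$$I_1=\{1,3\},\qquad I_j=\{j\}\quad(2\le j\le5),\qquad I_6=\{1,2,3\}.$$
In every case $b_j=\sum_{n\in I_j}x_n$.

*Other examples.* Five more points are specified by their inner products:

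| | label | $b_1$ | $b_2$ | $b_3$ | $b_4$ | $b_5$ | $e_0$ |
|---|---|---|---|---|---|---|---|
| $x_6$ | $+$ | $0$ | $-1$ | $-1$ | $1+5\Delta$ | $-1$ | $2\Lambda$ |
| $x_7$ | $+$ | $0$ | $-1$ | $2$ | $5\Delta$ | $-1$ | $\Lambda$ |
| $x_8$ | $+$ | $0$ | $-1$ | $1$ | $\frac12+5\Delta$ | $-1$ | $-3\Lambda$ |
| $x_9$ | $+$ | $0$ | $-1$ | $-2$ | $1+5\Delta$ | $-1$ | $-\Lambda$ |
| $x_{10}$ | $-$ | $-1$ | $-1$ | $3$ | $-1$ | $\frac52+5\Delta$ | $0$ |

The last point is $x_{11}=(1+5\Delta)b_2+\frac72\Lambda e_0$, with label $+1$.

The only zero products $b_j\cdot x_n$ are those with $j=1$ and $6\le n\le9$. Every training point satisfies
$$2\sigma(b_6\cdot x_n)=\sigma(b_1\cdot x_n)+\sigma(b_2\cdot x_n).\tag{4}$$

*The networks.* Let $f(V;x)=\sum_{j=1}^6a_j\sigma(u_j\cdot x)$, with both layers trained. Put $\varsigma_5=-1$ and $\varsigma_j=1$ otherwise. For $\vartheta\in[0,1]$ define the normalized network $V^\vartheta$ by
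$$a_j=\varsigma_j\sqrt{\mu_j},\qquad u_j=\sqrt{\mu_j}\,b_j,\qquad \mu=\mu(\vartheta)=\tfrac15\big(\tfrac32-\vartheta,\ 1-\vartheta,\ \tfrac12,\ 1,\ 1,\ 2\vartheta\big).$$
Substitution gives $q_n=\frac15$ for $n\le5$ and $q_n=\frac15+\Delta$ for $n\ge6$.

For $0<\vartheta<1$ these networks are local maximizers of the margin, because nearby
$$\sum_{n\le5}q_n=\sum_j|a_j|\,u_j\cdot b_j\le1.$$
They also compute different functions. If $x_*$ has inner products $(1,1,-1,-1,\frac72)$ with $b_1,\dots,b_5$, then
$$f(V^\vartheta;x_*)=\tfrac15(2\vartheta-1).\tag{5}$$

### 4.4 Dynamics near the segment

Put $\hat q=\frac15\sum_{n\le5}q_n$, $p_n=e^{-\rho(q_n-\hat q)}$ and $Q=\sum_np_nq_n$. For (1), change time by $ds=\rho e^{-\rho\hat q}dt$. For (2), put $\rho=\|W\|^2/2$, $V=W/\sqrt\rho$ and $ds=e^{-\rho\hat q}dt$. With primes denoting $d/ds$, both flows become
$$V'=\sum_np_n\frac{\partial q_n}{\partial V}-QV,\qquad \|V\|^2=2.$$

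We work with $\operatorname{sign}a_j=\varsigma_j$ and describe unit $j$ by its direction, mass and balance:
$$d_j=u_j/|u_j|,\qquad \mu_j=|a_j||u_j|,\qquad r_j=|a_j|/|u_j|.$$
Let $\chi_{jn}\in\partial\sigma(u_j\cdot x_n)$ be the slopes used by the solution. Put $g_j=\varsigma_j\sum_np_ny_n\chi_{jn}x_n$ and $\phi_j=g_j\cdot d_j$. Then $u_j'=|a_j|g_j-Qu_j$, and
$$d_j'=r_j(g_j-\phi_jd_j),\qquad(\log\mu_j)'=(r_j+r_j^{-1})\phi_j-2Q,\qquad r_j'=(1-r_j^2)\phi_j.\tag{6}$$

*Scaled variables.* Given a level $\bar\rho$, put
$$\varepsilon=e^{-\Delta\bar\rho},\qquad\zeta_j=\frac{d_j-b_j}{\varepsilon},\qquad\omega_n=\frac{\bar\rho\,(q_n-\hat q)}{\varepsilon}\quad(n\le5).$$
Call a state *controlled* if $\zeta$, $\omega$ and the $(r_j-1)/\varepsilon^3$ obey a fixed bound, and $|\rho-\bar\rho|\le h+1$. Asymptotic notation refers to $\bar\rho\to\infty$ with that bound fixed.

Appendix B shows that controlled states satisfy, for some $\vartheta\in[0,1]$,
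$$\mu=\mu(\vartheta)+O(\varepsilon),\quad q_n=q_n(V^\vartheta)+O(\varepsilon),\quad g_j=b_j+O(\varepsilon),\quad Q=1+O(\varepsilon).\tag{7}$$
By (6), no mass vanishes in finite time while the state is controlled.

We study windows $0\le s\le T$ in three settings.

- *Rounded:* the flow (1) with $\rho=\bar\rho$.
- *Unrounded:* the flow (1) with $\rho=\rho_*$ of rate at most $c$, and $\bar\rho$ its value at $s=0$. Here $\rho'=O(e^{\rho/5}/t)=o(1)$, since $\rho\le c\log t+O(1)$.
- *Weight decay:* the flow (2) with $\lambda=e^{-\bar\rho/5}$. Here
$$\rho'=2\rho\,(Q-\lambda e^{\rho\hat q})=2\rho\big(1-e^{(\rho-\bar\rho)/5}+o(1)\big).$$

In each setting, as long as the scaled variables stay bounded, the inequality $|\rho-\bar\rho|\le h+1$ persists. Also $\rho-\bar\rho\to0$ uniformly on $[s_0,T]$ for each $s_0>0$.

*The limit system.* Let $P_j=I-b_jb_j^T$, and put $X_j\pi=\sum_{n\in I_j}\pi_nx_n$ for $\pi\in\mathbb R^5$. For $\mu=\mu(\vartheta)$ define $B:\mathbb R^5\to\bigoplus_jb_j^\perp$, its mass-weighted adjoint $B^*$, and a symmetric matrix $H$ by
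$$(B\pi)_j=P_jX_j\pi,\qquad B^*\zeta=\sum_j\mu_jX_j^T\zeta_j,\qquad\pi^TH\pi=2\sum_j\mu_j(b_j\cdot X_j\pi)^2.$$
The vectors $X_j^Tb_j$ for $j=1,3,4,5$, together with either $j=2$ or $j=6$, form a basis of $\mathbb R^5$. Hence $H$ is positive definite for every $\vartheta\in[0,1]$, including the endpoints. Set
$$M=I-B(B^*B+H)^{-1}B^*.$$
The nonzero eigenvalues of $I-M$ are those of $(B^*B+H)^{-1}B^*B$, so the spectrum of $M$ lies in $(0,1]$. By compactness there are $C_1\ge1$ and $c_1>0$, independent of $\vartheta$, $\Lambda$ and $h$, with
$$\|e^{-sM}\|\le C_1e^{-c_1s}.\tag{8}$$

For slopes $\chi=(\chi_6,\dots,\chi_9)$ define $Z(\chi)\in\bigoplus_jb_j^\perp$ by
$$Z_1=\sum_{l=6}^9\chi_lx_l,\qquad Z_2=Z_6=\tfrac72\Lambda e_0,\qquad Z_3=x_7+x_8-x_{10},$$
$$Z_4=P_4(x_6+x_7+x_8+x_9),\qquad Z_5=P_5x_{10}.$$
The limit system is
$$\zeta'=M\big(Z(\chi)-\zeta\big),\qquad\chi_l\in\partial\sigma(\zeta_1\cdot x_l).\tag{9}$$

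**Lemma 3.** *Fix $T$ and a bound on a controlled initial state. In each of the three settings, the following hold on $[0,T]$ for large $\bar\rho$.*

1. *The state stays controlled, with a possibly larger bound, and $\zeta$ is uniformly within $o(1)$ of a solution of (9) for some fixed $\vartheta$.*
2. *$|r_j(s)-1|\le e^{-s}|r_j(0)-1|$.*
3. *$|\omega|'\le-\bar\rho$ whenever $|\omega|\ge C_2(1+|\zeta|)$. The constant $C_2$ does not depend on $T$ or on the initial bound.*

The proof is in Appendix B.

*Motion along the segment.* This motion is too slow to appear in (9), but it can be computed directly. Define
$$\Theta=\log\frac{(u_6\cdot b_6)^2}{(u_1\cdot b_1)(u_2\cdot b_2)}=\frac12\log\frac{\mu_6^2}{\mu_1\mu_2}+o(1).$$
For controlled states with $\bar\rho\to\infty$, (7) shows that $\Theta\to+\infty$ forces $V\to V^1$, and that $\Theta\to-\infty$ forces $V\to V^0$.

Since $d_j\cdot b_j=1-\varepsilon^2|\zeta_j|^2/2$,
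$$\big(\log(u_j\cdot b_j)\big)'=\frac{r_j\,g_j\cdot b_j}{d_j\cdot b_j}-Q=g_j\cdot b_j-Q+\tfrac12\varepsilon^2|\zeta_j|^2+O(\varepsilon^3).$$
For $j=1,2,6$ we have exactly $g_j\cdot b_j=\sum_np_ny_n\sigma(b_j\cdot x_n)$. These terms cancel in $\Theta'$ by (4), and so does $Q$. Therefore
$$\Theta'=\varepsilon^2\Gamma(\zeta)+O(\varepsilon^3),\qquad\Gamma(\zeta)=|\zeta_6|^2-\tfrac12|\zeta_1|^2-\tfrac12|\zeta_2|^2.\tag{10}$$

### 4.5 Each step switches the first unit

Put $\zeta^+=Z(1,1,0,0)$ and $\zeta^-=Z(0,0,1,1)$. The $e_0$-components of $\zeta_1^+$ and $\zeta_1^-$ are $3\Lambda$ and $-4\Lambda$. For large $\Lambda$ they determine the signs of all four products $\zeta_1^\pm\cdot x_l$. Thus $\zeta^\pm$ are equilibria of (9), exponentially stable by (8).

Up to terms independent of $\Lambda$, we have $\Gamma(\zeta^+)=\frac{13}8\Lambda^2$ and $\Gamma(\zeta^-)=-\frac{15}8\Lambda^2$. So the two equilibria drive the network in opposite directions.

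Raising the level by $h$ leaves the weights unchanged and multiplies $\zeta$ by $A=e^{\Delta h}$.

**Lemma 4.** *Let $\Lambda$ be large enough, and then let $A$ be large enough. Every solution of (9) that starts within distance $1$ of $A\zeta^\pm$ converges to $\zeta^\mp$. The convergence is uniform over these solutions and over $\vartheta\in[0,1]$.*

*Proof.* Let $e=b_3-\frac13b_1$. Then $|e|^2=\frac89$ and $P_1x_3=e=-P_1x_1$. Decompose orthogonally
$$\zeta_1=\tfrac98ze+\Lambda we_0+v,\qquad x_l=\tfrac98\xi_le+\Lambda\eta_le_0+n_l\quad(6\le l\le9).$$
The $n_l$ do not depend on $\Lambda$, and the table gives
$$\xi=(-1,2,1,-2),\qquad\eta=(2,1,-3,-1).$$
At $\zeta^\pm$ we have $z=\pm1$.

*The components $w$ and $v$ relax at rate one.* The first block of $B\pi$ is always a multiple of $e$. Hence
$$w'=\sum_l\chi_l\eta_l-w,\qquad v'=\sum_l\chi_ln_l-v.$$
For $s\ge\log A$ it follows that $|w|\le9$, and that $|v|$ is bounded independently of $\Lambda$ and $A$.

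*The component $z$ relaxes more slowly.* Let $\mathbf e=(\frac98e,0,\dots,0)$, and let $\psi(s)$ be the $z$-coordinate of $e^{-sM}\mathbf e$. The operator $M$ is self-adjoint for the inner product $\sum_j\mu_j\,\zeta_j\cdot\tilde\zeta_j$. A block of zero mass may be dropped here, since it does not affect the others.

By the spectral theorem, $\psi$ is a convex combination of decaying exponentials. Their mean rate is
$$1-\frac{(B^*\mathbf e)^T(B^*B+H)^{-1}B^*\mathbf e}{\mu_1|\mathbf e|^2}.$$
Since $\mu_1\ge\frac1{10}$ and $x_3\cdot e\ne0$, we have $B^*\mathbf e\ne0$. So the mean rate is at most some $\lambda_0<1$, uniformly in $\vartheta$. Jensen's inequality gives $\psi(s)\ge e^{-\lambda_0s}$.

The vector $Z(\chi)-(\sum_l\chi_l\xi_l)\mathbf e$ has $z$-coordinate zero. Its $j$th block is orthogonal to every $x_n$ with $n\in I_j$, so it lies in $\ker B^*$, where $M$ is the identity. Variation of constants and $|\sum_l\chi_l\xi_l|\le3$ now give
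$$|z(s)\mp A\psi(s)|\le C_1+3.$$
Consequently there is a $C_0$, independent of $\Lambda$ and $A$, such that
$$\Big|\zeta_1\cdot x_l-\Lambda^2\eta_lw\mp\tfrac98\xi_lA\psi(s)\Big|\le C_0\qquad(s\ge\log A).\tag{11}$$
Require $\Lambda^2/2>C_0+\frac94$.

*The switch.* On $[\log A,\log A+4]$ we have $A\psi\ge e^{-4}A^{1-\lambda_0}$. For large $A$, the term containing $A\psi$ determines all four signs in (11) on this interval.

Suppose the solution starts near $A\zeta^+$. Then exactly $x_7$ and $x_8$ are active on the interval. So $w'=-2-w$ there, and $w<-\frac12$ at its end. Afterwards, whenever $w\le-\frac12$, (11) makes $x_6$ inactive and $x_8$ active. This gives $\sum_l\chi_l\eta_l\le-2$, so $w\le-\frac12$ forever.

Suppose it starts near $A\zeta^-$. Then exactly $x_6$ and $x_9$ are active on the interval. So $w'=1-w$ there, and $w>\frac12$ at its end. Afterwards, whenever $w\ge\frac12$, (11) makes $x_6$ active and $x_8$ inactive. This gives $\sum_l\chi_l\eta_l\ge1$, so $w\ge\frac12$ forever.

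By (8), $A\psi\le1$ after a uniformly bounded time. From then on each $\zeta_1\cdot x_l$ has the sign of $\eta_lw$. Thus $Z(\chi)=\zeta^\mp$, and (8) finishes the proof. ∎

### 4.6 Slow schedules and weight decay

Fix $\Lambda$ as in Lemma 4, large enough also that $\pm\Gamma(\zeta^\pm)/\Lambda^2\in(1.5,1.9)$. Take any $h$ so large that Lemma 4 applies and
$$(e^{h/c}-1)\,e^{-(1/5+2\Delta)h}\ge6.\tag{12}$$
This is possible by (3).

Choose $\delta>0$ with $4C_1A\delta\le1$. Make it so small that, within distance $2C_1\delta$ of $\zeta^\pm$, the four activation signs are constant and the bounds on $\Gamma$ still hold. Put $\Omega=2C_2(2+\max|\zeta^\pm|)$. Call a state *settled with sign $\pm$* if
$$|\zeta-\zeta^\pm|<\delta,\qquad|\omega|<\Omega,\qquad\max_j|r_j-1|<\varepsilon^3,\qquad|\rho-\bar\rho|<1.$$
Call it *nearly settled* if the same holds with $2C_1\delta$ in place of $\delta$.

At each large level, the settled states of sign $+$ form a nonempty open set. To find one, take $r_j=1$ and $d_j$ proportional to $b_j+\varepsilon\zeta_j^+$. Solve the rank-five linear system $q_1=\dots=q_5=\frac15$ for masses near $\mu(\frac12)$, and rescale them to sum to one.

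The next three facts hold at all large levels.

*Holding.* Choose $T_1\ge1$ with $C_1e^{-c_1T_1}\le\frac14$. By Lemma 3 and (8), a settled state stays nearly settled for time $T_1$. At time $T_1$ each of the four quantities above is at most half its bound. The argument can therefore be repeated.

*Switching.* Suppose a state is nearly settled with sign $\pm$ when the level rises by $h$. At the new level it is controlled, and $\zeta$ is within $\frac12$ of $A\zeta^\pm$. Choose $T_2>3\log A$ so that the solutions in Lemma 4 are within $\delta/2$ of $\zeta^\mp$ from time $T_2-1$ on. By Lemma 3, the state at time $T_2$ is settled with sign $\mp$.

*Drift.* By (10), a nearly settled state of sign $\pm$ satisfies
$$\Lambda^2\varepsilon^2\le\pm\Theta'\le2\Lambda^2\varepsilon^2.\tag{13}$$
A switching window changes $\Theta$ by $O(\varepsilon^2)$.

**The rounded schedule and weight decay.** Start at a late time $t_{i_0}$ from a settled state of sign $+$. In stage $i$ use $\bar\rho=ih$ and $\varepsilon_i=e^{-\Delta ih}$. Put $\kappa_i=ih\,e^{-ih/5}$ for (1), and $\kappa_i=e^{-ih/5}$ for (2).

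While the state is controlled, $ds/dt$ is comparable to $\kappa_i$. Since $\kappa_i(t_{i+1}-t_i)\to\infty$, every stage is longer than $T_2$ in the time $s$. By induction, each stage after the first consists of a switching window followed by holding windows, the last of which may be incomplete. The sign alternates from stage to stage.

On each window the mean of $dt/ds$ is $(1+o(1))/\kappa_i$. So stage $i$ has length
$$S_i=(1+o(1))\,\kappa_i(t_{i+1}-t_i).$$
Put $J_i=\varepsilon_i^2S_i$. We have $t_{i+1}-t_i\ge(e^{h/c}-1)(t_i-t_{i-1})$, so (12) gives $J_i\ge5J_{i-1}$ when $i_0$ is large. If stage $i$ has sign $\pm$, then (13) and $\sum_i\varepsilon_i^2<\infty$ give
$$\pm\Theta(t_{i+1})\ \ge\ \Lambda^2\Big(J_i-2\sum_{i_0\le i'<i}J_{i'}\Big)-O(1)\ \ge\ \tfrac12\Lambda^2J_i-O(1)\ \longrightarrow\ \infty.$$
Hence $V(t_{i+1})$ tends to $V^1$ along the stages of sign $+$, and to $V^0$ along those of sign $-$.

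**The unrounded schedule.** Start from the same state, and reset $\bar\rho$ to the current value of $\rho_*$ after each holding window. This multiplies the scaled variables by $1+o(1)$, so the state remains settled with sign $+$. By (3),
$$\int\varepsilon^2\,ds\asymp\int\rho_*e^{-(1/5+2\Delta)\rho_*}\,dt=\infty.$$
Thus $\Theta\to+\infty$ by (13), and $V\to V^1$.

### 4.7 Summary

**Theorem 5.**

1. *For every ReLU network, data set and schedule, the margin along (1) converges to a limit $\gamma$. If $\int\rho^\delta e^{-\gamma\rho}dt<\infty$ for some $\delta>0$, then $V$ converges. If in addition $\int\rho e^{-\gamma\rho}dt=\infty$, its limit is a KKT point.*

2. *For every $c\in(0,5)$ there are eleven labelled points in $\mathbb R^6$ and a constant $h_0$ with the following property. Let $h\ge h_0$, and let $\rho_*$ be any schedule of rate at most $c$. Train a two-layer network with six hidden units, starting at any sufficiently late time $t_{i_0}$. There is a nonempty open set of normalized initial weights from which:*

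   - *every solution of (1) with the schedule $\rho_*$ converges to $V^1$;*
   - *every solution of (1) with the rounded schedule $\rho_h$ has limiting margin $\gamma=\frac15$, but*
   $$V(t_{i_0+2j})\to V^0,\qquad V(t_{i_0+2j+1})\to V^1\qquad(j\to\infty).$$

   *The two limits disagree on a test input: $f(V^0;x_*)=-\frac15$ and $f(V^1;x_*)=\frac15$.*

3. *On the same data, let $\lambda=e^{-\rho_h/5}$. From a nonempty open set of initial weights, every solution of (2) shows the same alternation in $\sqrt2\,W/\|W\|$.*

The constant $5=1/\gamma$ is sharp. By part 1, every solution with limiting margin $\frac15$ converges if $\rho\sim c\log t$ with $c>5$.

For $\rho_*=5\beta\log t$ with $0<\beta<1$, the weight decay in part 3 is $t^{-\beta}$ rounded up to an integer power of $e^{h/5}$.

## 5 Discussion

An increasing smoothed margin and a semialgebraic network are the two main ingredients of the known proof of directional convergence. Theorem 5 shows that they do not suffice once the scale is prescribed. Below the rate $\gamma^{-1}\log t$, two schedules at bounded distance can behave differently: one converges and the other oscillates. Above that rate the weights converge, but they may freeze away from any stationary point. Ordinary gradient flow selects the boundary between these regimes.

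The discontinuity of the rounded schedule is inessential. Each jump after $t_{i_0}$ can be replaced by a smooth monotone transition on $[t_i,t_i+1]$. That interval has length $o(1)$ in the time $s$, so the two properties of $\rho$ used in Lemma 3 still hold.

The example has limitations. Its data satisfy exact orthogonality relations, its steps are large, and the open set of initial weights that we exhibit is small. The margin is maximized only locally, and time is continuous. We make no claim about generic data or standard random initialization. Nor do our results decide every schedule on the boundary $\rho\sim\gamma^{-1}\log t$.

# Appendix

## A Finite length for fast schedules

We prove Proposition 2 with the nonsmooth Łojasiewicz inequality [15]. Let $\Psi$ be locally Lipschitz and semialgebraic near a compact set, and let $\gamma\in\mathbb R$. Then there are $c_0>0$ and $\theta\in(0,1)$ such that, at points of the set where $|\Psi-\gamma|$ is small enough, every Clarke subgradient has norm at least $c_0|\Psi-\gamma|^\theta$.

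Apply this on the product of unit spheres to
$$\Psi(V,w)=\frac{\sum_nw_n^2q_n(V)}{|w|^2\prod_k\|V_k\|}.$$
At $w_n=\sqrt{\alpha_n}$ its value is $\bar q$. A smooth function of Lipschitz functions has the same Clarke subdifferential as its linearization in those functions. Applying this to $L$ and to $\Psi$ shows that
$$\Big(\frac{\dot V}{\rho L},\ \big(2\sqrt{\alpha_n}\,(q_n-\bar q)\big)_n\Big)$$
is a subgradient of $\Psi$. Its second block has norm at most $2\sqrt N/\rho$, because
$$\sum_n\alpha_n(q_n-\bar q)^2\le\sum_ne^{-\rho(q_n-m)}(q_n-m)^2\le N/\rho^2.$$

Put $R=\gamma-F$, which decreases to zero. If $R$ vanishes at some time, then $V$ is constant afterwards by Lemma 1. Otherwise consider late times, when $R\le1$ is small and positive. We may assume $\delta<1$. Let $C_3=\max(2\log N,\,8\sqrt N/c_0)$.

If $R\ge C_3/\rho$, then $R/2\le\gamma-\bar q\le R$. Hence
$$\frac{\|\dot V\|}{\rho L}\ge c_0(R/2)^\theta-\frac{2\sqrt N}{\rho}\ge\frac{c_0}4R^\theta.$$
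Lemma 1 then gives $\|\dot V\|\le(4/c_0)R^{-\theta}\dot F$.

If $R<C_3/\rho$, then $L\le e^{C_3}e^{-\gamma\rho}$, and
$$\|\dot V\|\le\rho^{1-\delta}\frac{\|\dot V\|^2}{\rho L}+\rho^\delta L\le C_3^{1-\delta}R^{\delta-1}\dot F+e^{C_3}\rho^\delta e^{-\gamma\rho}.$$

Since $R$ is nonincreasing, $R^{-\theta}\dot F$ and $R^{\delta-1}\dot F$ are integrable. The remaining term is integrable by hypothesis. ∎

## B Derivation of the limit system

*Proof of (7).* In a controlled state, $\sum_j\mu_j(r_j+r_j^{-1})=2$ gives $\sum_j\mu_j=1+O(\varepsilon)$. Also $q_n=q_n^0(\mu)+O(\varepsilon)$, where
$$q_n^0(\mu)=y_n\sum_j\varsigma_j\mu_j\sigma(b_j\cdot x_n),\qquad\sum_{n\le5}q_n^0(\mu)=\sum_j\mu_j.$$
Since $\omega$ is bounded, $q_n^0=\frac15+O(\varepsilon)$ for $n\le5$. These five linear forms are independent, so $\mu$ is within $O(\varepsilon)$ of the line $\{\mu(\vartheta):\vartheta\in\mathbb R\}$. As $\mu_2,\mu_6\ge0$, we can take $\vartheta\in[0,1]$. This gives the first two estimates.

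It follows that
$$p_n=1-\varepsilon\big(\omega_n+o(1)\big)\quad(n\le5),\qquad p_l=\varepsilon e^{-\Delta(\rho-\bar\rho)}(1+o(1))\quad(l\ge6).$$
All slopes except $\chi_{1,6},\dots,\chi_{1,9}$ are fixed by the signs of $b_j\cdot x_n$. Hence $g_j=b_j+\varepsilon D_j$, where
$$D_j=G_j-X_j\omega+o(1),\qquad G_j=\varsigma_j\sum_{l\ge6}\frac{p_l}{\varepsilon}\,y_l\chi_{jl}x_l.$$
For large $\bar\rho$, the $G_j$ are bounded in terms of the data and $h$ alone. The other two estimates follow. ∎

*Proof of Lemma 3.* While the state is controlled, $\phi_j=1+\varepsilon D_j\cdot b_j+O(\varepsilon^2)$. The last equation of (6) gives part 2. The other two give
$$\zeta_j'=P_jD_j-\zeta_j+O(\varepsilon),\tag{14}$$
$$(\mu_jd_j)'=\varepsilon\mu_j\big[(I+b_jb_j^T)D_j-\zeta_j\big]+2(1-Q)\mu_jd_j+O(\varepsilon^2).$$
We have $(q_n)_{n\le5}=\sum_jX_j^T\mu_jd_j$. Let $\Pi$ be the orthogonal projection onto vectors with zero sum. Then
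$$\omega'=\bar\rho\,\Pi E+o(1),\qquad E=\sum_j\mu_jX_j^T\big[(I+b_jb_j^T)D_j-\zeta_j\big].\tag{15}$$

*Bounds.* The part of $E$ that is linear in $\omega$ is $-(B^*B+H)\omega$, up to $o(1)$. This matrix is uniformly positive definite. The rest of $E$ is at most $C(1+|\zeta|)$, with $C$ depending only on the data and $h$. Taking the inner product of (15) with $\omega=\Pi\omega$ proves part 3.

Part 3 bounds $|\omega(s)|$ by the larger of $|\omega(0)|$ and $C_2(1+\sup_{[0,s]}|\zeta|)$. With (14), Gronwall's inequality then bounds $\zeta$ and $\omega$ on $[0,T]$ in terms of $T$ and the initial bound. Choose the control bound larger than this. For large $\bar\rho$ it cannot be reached, so the state stays controlled.

*Passage to the limit.* Take any sequence of such solutions with $\bar\rho\to\infty$. The functions $\zeta$ are uniformly Lipschitz, and the masses change by $O(\varepsilon)$ on the window. Along a subsequence:

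- $\zeta$ converges uniformly;
- $\mu$ converges to a constant $\mu(\vartheta)$;
- $\omega$ and the four free slopes converge weak-star in $L^\infty$.

Since $\zeta_j\cdot b_j=-\varepsilon|\zeta_j|^2/2$, the limit lies in $\bigoplus_jb_j^\perp$. Since $d_1\cdot x_l=\varepsilon\,\zeta_1\cdot x_l$ for $6\le l\le9$, the limiting slopes satisfy $\chi_l\in\partial\sigma(\zeta_1\cdot x_l)$.

Also $p_l/\varepsilon\to1$ boundedly for $s>0$. Reading the active examples from Section 4.3, the limiting forces are
$$G_1=\sum_{l=6}^9\chi_lx_l,\quad G_2=G_6=x_{11},\quad G_3=x_7+x_8-x_{10},\quad G_4=\sum_{l=6}^9x_l,\quad G_5=x_{10}.$$
Thus $G_j=Z_j(\chi)+X_j\pi^*$, with $\pi^*=(0,\,1+5\Delta,\,0,\,G_4\cdot b_4,\,G_5\cdot b_5)$.

Integrate (15) over any subinterval and divide by $\bar\rho$. Since $\omega$ is bounded, the limit satisfies $\Pi E=0$ almost everywhere. With $\pi=\omega-\pi^*$, the limits of (14) and (15) read
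$$\zeta'=Z-\zeta-B\pi,\qquad B^*(Z-\zeta)-(B^*B+H)\pi\in\mathbb R\mathbf 1.$$
Because $X_j\mathbf 1=b_j$, we have $B\mathbf 1=0$ and $H\mathbf 1=\frac25\mathbf 1$. Adding a multiple of $\mathbf 1$ to $\pi$ therefore makes the second expression zero without changing the first. Solving for $\pi$ gives (9).

Every sequence has such a subsequence, which proves the uniform approximation in part 1. ∎
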